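# The Lifetime of an Authentication Key over a Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many messages one fixed key can authenticate over a finite-alphabet wiretap channel when the parties keep no other state. Chen et al. showed that a hash function followed by a strongly secure channel code withstands a number of messages and attacks that is polynomial in the block length $n$. We replace this by matching upper and lower bounds.

Suppose that an adaptive adversary observes $t$ transmissions and makes $q$ attempts to forge a new message, without being told the receiver's verdicts. A code with somewhat more than $q$ tags and leakage $\mu$ gives a secure protocol whose key has $(1+o(1))t\mu$ bits plus an additive overhead. The hash family here is not explicit. Conversely, every secure protocol with key $K$ and at least $t$ possible messages gives a code with somewhat fewer than $q$ tags and leakage at most $(1+o(1))H(K)/t$.

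For $q=2^{n\varphi}$ and $t\ge n$, this yields a single-letter formula for the optimal key rate per message on every channel. Below the secrecy capacity, it expresses the exponent of the key lifetime through the optimal secrecy exponent. For keys of subexponential length, the same exponent holds when replays also count as successes, and an explicit hash family with an $O(n)$-bit key attains it. We characterize the channels on which a key lasts forever, and compute part of the optimal trade-off for the binary symmetric wiretap channel (BSWC).

## I. Introduction

Message authentication assures a receiver that a message comes from its claimed sender and has not been altered. Against an adversary with unlimited computing power, this assurance consumes secret key. Over a noiseless channel, an adversary who may observe $t$ messages authenticated with a key $K$ can cheat with probability at least $2^{-H(K)/(t+1)}$ [2], [3]. The key must therefore grow linearly with the number of messages.

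Physical (PHY) layer noise can slow this consumption. In the framework of Chen et al. [1], Alice sends her message to Bob in public and sends a keyed hash of it, the tag, over a wiretap channel $(W_1,W_2)$. The adversary Oscar sees the tag only through $W_2$. The main theorem of [1] states that, with a strongly secure code for the tag, one key withstands any polynomial number of messages and attacks. If the code leaks $\mu$ bits, the bound in its proof contains the term $4t^2\mu^{1/8}$, so it gives nothing beyond $t\approx\mu^{-1/16}$. No converse is given.

In this paper, we show that an $\ell$-bit key lasts for about $\ell/\mu$ messages, once $\ell$ is large compared with an additive overhead. We also show that, with the best code, no protocol does better. We use two notions of security. A protocol is *secure* if Oscar cannot get a new message accepted. It is *strictly secure* if he cannot get any injected or altered packet accepted, as in the adversary model of [1]. Throughout, the key is fixed and Oscar is not told Bob's verdicts.

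Our contributions are as follows.

- We prove that codes and secure protocols can be converted into each other, with key length $t\mu$ up to a factor $1+o(1)$ and an additive overhead (Theorem 1). The converse covers all protocols with at least $t$ possible messages, whether or not they use a hash function.
- An explicit hash family with a short key gives strict security as long as $t\mu\ll1$ and the tags far outnumber the attacks (Theorem 2).
- For every channel, we find the optimal key rate per message against $2^{n\varphi}$ attacks when $t\ge n$ (Theorem 3). It is zero exactly when $\varphi$ is at most the secrecy capacity $C_s$.
- For $\varphi<C_s$, a key of $2^{n\lambda+o(n)}$ bits has lifetime exponent $\lambda+E(\varphi)$ at every continuity point of the optimal secrecy exponent $E$ (Theorem 4). Every channel falls into one of three classes, in which the noise gives no gain, an exponential gain, or unlimited reuse (Theorem 5).
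- For the BSWC, we find an arc of the optimal trade-off between messages and attacks. On this arc no key, however long, improves the exponents of strict security (Theorem 6).

Section II reviews related work, and Section III collects preliminaries. Sections IV and V describe the model and the framework. Section VI states and proves the security theorems. Section VII derives the optimal efficiency, Section VIII treats the BSWC, and Section IX concludes.

## II. Related Work

### A. PHY-Layer Secure Transmission

Wyner [5] and Csiszár and Körner [6] determined the trade-off between rate and leakage rate. Csiszár [7] showed that the leakage can be exponentially small below $C_s$. Hayashi [8] gave an explicit exponent, which Bastani Parizi, Telatar and Merhav [9] proved exact for the i.i.d. random ensemble.

Cuff [10] and Goldfeld, Cuff and Permuter [11] used doubly exponential concentration of random codebooks to meet many secrecy constraints at once. We adapt that idea to hash families under adaptive queries. The linear-algebraic condition in Theorem 5 is familiar from work on perfect privacy [12].

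### B. PHY-Layer Message Authentication

Simmons [2] formulated the noiseless model, and Wegman and Carter [4] gave the hashing construction. Our converse starts from the chain-rule step in Maurer's multi-message bound [3].

Lai, El Gamal and Poor [13] introduced the wiretap model. For a fixed key size and a fixed number of messages, they obtained cheating probability approaching $2^{-H(K)}$. Chen, Jiang and Qin [14] and Chen et al. [1] allowed polynomially many messages and attacks.

Perazzone et al. [15] and Graves et al. [16] let the key length and the security level grow linearly in $n$, with the message itself sent over the noisy channel. The first paper gives an inner bound for a fixed number of rounds. The second gives the exact region for one round under a typical-case criterion.

To our knowledge, matching bounds for a growing number of messages over a general wiretap channel were not known. Nor was a conversion of arbitrary authentication protocols into secure channel codes.

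## III. Preliminaries

**Notations:** Alphabets are finite and logarithms are to base 2. Bold letters denote vectors of length $n$. We write $D(\cdot\|\cdot)$ for relative entropy, $h(\cdot)$ and $d(\cdot\|\cdot)$ for binary entropy and binary relative entropy, and $[x]^+=\max\{x,0\}$.

### A. Secure Channel Codes

A wiretap channel is a memoryless channel from $\mathcal X$ to $\mathcal Y\times\mathcal Z$ with marginals $W_1$ (to Bob) and $W_2$ (to Oscar). Our results hold for every joint law with these marginals. Let $C_1$ be the capacity of $W_1$, and let

$$C_s=\max_{U\to X\to YZ}\,[I(U;Y)-I(U;Z)].$$

**Definition 1.** An *$(N,\delta,\mu)$-code* consists of a tag set $\mathcal S$ of size $N$, a stochastic encoder from $\mathcal S$ to $\mathcal X^n$, and a decoder $g:\mathcal Y^n\to\mathcal S\cup\{\perp\}$, with two properties:

1. Every tag is decoded with error probability at most $\delta$.
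2. There is a distribution $Q$ on $\mathcal Z^n$ such that $D(P_s\|Q)\le\mu$ for all $s$, where $P_s$ is the law of $\mathbf Z$ when $s$ is sent.

Deleting tags preserves both properties. For any distribution of the tag $S$, the second property gives $I(S;\mathbf Z)\le\mu$. The next lemma goes the other way.

**Lemma 1.** Let $0<\gamma\le1$. A code with $N$ equiprobable tags and average error $\delta$ contains a $(\lceil\gamma N/4\rceil,\,4\delta/\gamma,\,(1+\gamma)I(S;\mathbf Z))$-code.

*Proof.* Let $Q$ be the law of $\mathbf Z$. The average of $D(P_s\|Q)$ is $I(S;\mathbf Z)$. By Markov's inequality, the leakage bound fails for at most a fraction $1/(1+\gamma)\le1-\gamma/2$ of the tags. The error bound fails for at most a fraction $\gamma/4$. ∎

### B. Known Results on the Wiretap Channel

For $0<\varphi<C_1$, define

$$\kappa(\varphi)=\min_{\substack{V\to U\to X\to YZ\\ I(U;Y)\ge\varphi}}\big[\varphi-I(U;Y|V)+I(U;Z|V)\big]^+ .$$

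**Lemma 2** ([6]; see also [17, Ch. 22]).

(i) Every Markov chain $S\to\mathbf X\to\mathbf Y\mathbf Z$ satisfies $I(S;\mathbf Y)-I(S;\mathbf Z)\le nC_s$.

(ii) Over sequences of codes of rate $\varphi$ with uniform tags and vanishing average error, the infimum of $\limsup I(S;\mathbf Z)/n$ is $\kappa(\varphi)$. The function $\kappa$ is convex, hence continuous on $(0,C_1)$. It vanishes exactly for $\varphi\le C_s$.

The *optimal secrecy exponent* $E(\varphi)\in[0,\infty]$ is the supremum of those $\tau\ge0$ for which $(\lceil2^{n\varphi}\rceil,2^{-\alpha n},2^{-n\tau})$-codes exist for some $\alpha>0$ and all large $n$. We set it to $0$ if there is no such $\tau$. It is nonincreasing, and we write $E(\varphi+)$ and $E(\varphi-)$ for its one-sided limits.

**Lemma 3** ([8], [9]). For every $U\to X\to YZ$ and $0<\rho\le1$,

$$E(\varphi)\ge\rho\,(I(U;Y)-\varphi)-\log\mathbb E\left[\left(\frac{P(Z|U)}{P(Z)}\right)^{\rho}\right].$$

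In particular, $E(\varphi)>0$ for $\varphi<C_s$.

The cited bounds concern average error and mutual information. Lemma 1 converts them to Definition 1 without changing rates or exponents.

## IV. System Model

### A. Authentication Model

Alice and Bob share a key $K$ with an arbitrary distribution on a finite set. The message set $\mathcal M$ is finite, with $|\mathcal M|\ge2$. A *protocol* works as follows.

- To authenticate $m$, Alice sends $m$ over a public channel controlled by Oscar. She also sends $\mathbf X\sim f(\cdot|K,m)$ over the wiretap channel, using fresh private randomness.
- Bob accepts a received pair $(m',\mathbf y)$ if and only if $\mathbf y$ lies in a set $\mathcal D_{K,m'}$.

Neither party keeps any state except $K$. The protocol has *completeness error* $\delta$ if, for every $m$, an undisturbed transmission is rejected with probability at most $\delta$, averaged over $K$.

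### B. Adversary Model

Oscar has unlimited computing power. He makes at most $t$ queries and at most $q$ attacks, adaptively and in any order. In query $j$ he chooses $m_j$, Alice authenticates it, and he observes $\mathbf Z_j$. As in [1], there are two kinds of attack.

- **Type I:** He replaces the message of an earlier query $i$ by some $m'\ne m_i$. Bob tests $(m',\mathbf Y_i)$.
- **Type II:** He sends any pair $(m',\mathbf y')$ to Bob without noise. This includes impersonation.

Oscar's choices depend only on his own randomness and on the $\mathbf Z_j$ seen so far. An attack is *fresh* if $m'$ differs from all messages queried before it.

### C. Security Definition

**Definition 2.** A protocol is *$(t,q,\varepsilon)$-secure* if, for every Oscar, the probability that some fresh attack is accepted is at most $\varepsilon$. It is *strictly $(t,q,\varepsilon)$-secure* if the same bound holds for all attacks, fresh or not.

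Strict security implies security. Under strict security it makes no difference whether Oscar learns the verdicts on his attacks, because all verdicts before his first success are rejections. Under the weaker notion, verdicts on attacks that are not fresh could leak key, and Theorem 1(a) relies on their being hidden. Verdicts on undisturbed transmissions are hidden under both notions.

## V. Authentication of Multiple Messages

### A. Authentication Framework

Our protocols use the framework of [1]. Fix an $(N,\delta,\mu)$-code and a family of functions $\psi_k:\mathcal M\to\mathcal S$, indexed by a uniform key.

1. Alice sends $m$ in public and encodes the tag $\psi_K(m)$ with the code.
2. Bob accepts $(m',\mathbf y)$ if and only if $g(\mathbf y)=\psi_K(m')$.

The completeness error is at most $\delta$ for every family.

### B. Analysis on Attacks

We may assume that Oscar is deterministic and makes exactly $t$ queries. Then $m_j$ is a function of $\mathbf z_1,\dots,\mathbf z_{j-1}$.

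Let $T(\mathbf y|s,\mathbf z)$ be the law of Bob's output given the tag and Oscar's output. Choose it arbitrarily when $P_s(\mathbf z)=0$. With $s_j=\psi_k(m_j)$, the key and all channel outputs have joint law

$$\Pr[K=k]\prod_{j=1}^tP_{s_j}(\mathbf z_j)\,T(\mathbf y_j|s_j,\mathbf z_j).\tag{1}$$

Given $\psi_K=\psi$ and Oscar's observations, an attack with message $m'$ is accepted with probability

$$w(\psi)=\begin{cases}T\big(g^{-1}(\psi(m'))\,\big|\,\psi(m_i),\mathbf z_i\big)&\text{Type I on query }i,\\ \mathbb 1\{g(\mathbf y')=\psi(m')\}&\text{Type II.}\end{cases}\tag{2}$$

## VI. Security Analysis

### A. Security Theorems

The main theorem holds for every block length.

**Theorem 1.** Let $t,q\ge1$ and $0<\gamma\le1$.

(a) Suppose that an $(N,\delta,\mu)$-code exists with $N\ge2$, and let $0<\varepsilon\le1/2$. For every $\mathcal M$ there is a hash family for which the framework is $(t,q,\varepsilon+3q/N)$-secure, with key length

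$$\ell\le(1+\gamma)\,t\mu+\log\log|\mathcal M|+\frac c\gamma\log(nNt)\log\frac1\varepsilon .$$

The constant $c$ depends only on $|\mathcal Z|$.

(b) Suppose that a protocol with completeness error $\delta$ and $|\mathcal M|\ge t$ is $(t,q,\gamma/8)$-secure. Then for every $N\ge1$ there is an

$$\left(N,\ \frac{8\delta+16N/q}{\gamma},\ (1+\gamma)\frac{H(K)}t\right)\text{-code}.$$

For a strictly secure protocol, the condition $|\mathcal M|\ge t$ is not needed.

When the total leakage $t\mu$ is small, an explicit family suffices and gives strict security.

**Theorem 2.** Suppose that an $(N,\delta,\mu)$-code exists, where $N\ge2$ is a power of two. For every $\mathcal M$ there is an explicit hash family, with key length at most $3\log N+2\log\log|\mathcal M|+2$, for which the framework is strictly $(t,q,\,4q/N+2t\mu)$-secure for all $t$ and $q$.

### B. Proof of Theorem 1(a)

Oscar may now learn almost the whole key, so we cannot argue that it stays nearly uniform. Instead, we compare a random family of $2^\ell$ functions with a truly random function. The comparison is made for each transcript separately, which handles all adaptive strategies at once.

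We first bound a moment of the likelihood ratio.

**Lemma 4.** Put $\Lambda=N(t+1)$, $\rho=\gamma/(2\log\Lambda)$ and $\mu'=(1+\gamma)(\mu+2/t)$. There is a distribution $Q'$, whose support contains that of every $P_s$, such that for all $s$,

$$\sum_{\mathbf z}P_s(\mathbf z)\left(\frac{P_s(\mathbf z)}{Q'(\mathbf z)}\right)^\rho\le2^{\rho\mu'}.$$

*Proof.* Let $Q'=(tQ+\bar P)/(t+1)$, where $\bar P$ is the average of the $P_s$. Then $P_s/Q'\le\Lambda$, and

$$D(P_s\|Q')\le\mu+\log(1+1/t)\le\mu+2/t.$$

For $0\le x\le\Lambda$,

$$x^{1+\rho}-1-(1+\rho)(x-1)\le\rho(1+\rho)\Lambda^\rho\,(x\ln x-x+1).$$

Indeed, both sides and their first derivatives vanish at $x=1$, and the second derivatives satisfy the same inequality on $(0,\Lambda]$.

Put $x=P_s/Q'$ and average under $Q'$. The sum in the lemma is then at most

$$1+\rho(1+\rho)\Lambda^\rho(\ln2)\,D(P_s\|Q').$$

Since $\Lambda\ge4$, we have $(1+\rho)\Lambda^\rho\le(1+\gamma/4)2^{\gamma/2}\le1+\gamma$. The inequality $1+x\le e^x$ finishes the proof. ∎

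Set $B=t\mu'+\rho^{-1}\log(1/\varepsilon)$.

A *record* consists of a transcript $(m_1,\mathbf z_1,\dots,m_j,\mathbf z_j)$, with $0\le j\le t$ and all $Q'(\mathbf z_i)>0$, together with a fresh attack. The attack is specified by $m'\notin\{m_1,\dots,m_j\}$ and either an index $i\le j$ or a tag $g(\mathbf y')$. Type II attacks with $g(\mathbf y')=\perp$ always fail and are ignored.

Each record defines the function $w(\psi)$ in (2) and the likelihood ratio

$$L(\psi)=\prod_{i=1}^j\frac{P_{\psi(m_i)}(\mathbf z_i)}{Q'(\mathbf z_i)}.$$

There are at most $A=2(|\mathcal M||\mathcal Z|^n)^t\,|\mathcal M|\,(N+t)$ records. Put

$$u=1+\ln A,\qquad \ell=\lceil B+\log(uN)\rceil .$$

Since $\log u\le\log\log|\mathcal M|+O(\log(nNt))$, this $\ell$ satisfies the bound in the theorem.

**Lemma 5.** Let $\Psi$ be a uniformly random function from $\mathcal M$ to $\mathcal S$. There are functions $\psi_1,\dots,\psi_{2^\ell}$ such that every record satisfies

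$$2^{-\ell}\sum_kL(\psi_k)\,\mathbb 1\{L(\psi_k)\le2^B\}\,w(\psi_k)\le\frac{2\,\mathbb E L(\Psi)+1}{N}.\tag{3}$$

*Proof.* Fix a record. Its attack is fresh, so $\Psi(m')$ is uniform and independent of $\Psi(m_1),\dots,\Psi(m_j)$. Averaging (2) over $\Psi(m')$ gives

$$\mathbb E[L(\Psi)w(\Psi)]\le\mathbb EL(\Psi)/N.$$

Draw the $\psi_k$ as independent copies of $\Psi$. Let $\xi_k\in[0,1]$ be $2^{-B}$ times the $k$th summand in (3). Since $\mathbb Ee^{\xi_k}\le e^{2\mathbb E\xi_k}$, Markov's inequality gives

$$\Pr\Big[\sum_k\xi_k>2\sum_k\mathbb E\xi_k+u\Big]\le e^{-u}<1/A.$$

Hence some family avoids this event for all records. For that family, the left side of (3) is at most $2\,\mathbb EL(\Psi)/N+u2^{B-\ell}$, and $u2^{B-\ell}\le1/N$. ∎

*Proof of Theorem 1(a).* Use the family of Lemma 5 and fix Oscar. Let $L_j$ be the value of $L(\psi_K)$ after $j$ queries. By Lemma 4, the sequence $L_j^\rho2^{-j\rho\mu'}$ is a nonnegative supermartingale starting at 1. The maximal inequality gives

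$$\Pr\Big[\max_{j\le t}L_j>2^B\Big]\le2^{\rho(t\mu'-B)}=\varepsilon.\tag{4}$$

Fix $a\le q$. Let $\mathcal H$ be the set of histories $\omega=(\mathbf z_1,\dots,\mathbf z_j)$, with entries in the support of $Q'$, at which Oscar makes his $a$th attack and that attack is fresh. This set is prefix-free. Each $\omega\in\mathcal H$ determines a record, with functions $L_\omega$ and $w_\omega$. Write $Q'(\omega)=\prod_iQ'(\mathbf z_i)$. Then

$$\sum_{\omega\in\mathcal H}Q'(\omega)\le1,\qquad\sum_{\omega\in\mathcal H}Q'(\omega)L_\omega(\psi)\le1\quad\text{for every }\psi.\tag{5}$$

The second sum is the probability of reaching $\mathcal H$ when Alice uses $\psi$.

Consider the event that the $a$th attack is fresh, is accepted, and is made while $L_j\le2^B$. By (1) and (2), its probability is

$$\sum_{\omega\in\mathcal H}Q'(\omega)\,2^{-\ell}\sum_kL_\omega(\psi_k)\,\mathbb 1\{L_\omega(\psi_k)\le2^B\}\,w_\omega(\psi_k).$$

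By (3) and (5), this is at most $3/N$. Summing over $a$ and adding (4) proves the claim. ∎

### C. Proof of Theorem 1(b)

We find a round in which Oscar learns little. Because he still cannot forge, Bob must be able to tell the remaining plausible keys apart. These keys become the tags of a code.

*Step 1: a round with little leakage.* Let Alice authenticate distinct messages $m_1,\dots,m_t$. In the strict case, any sequence of messages will do. The chain rule gives

$$\sum_{j=1}^tI(K;\mathbf Z_j|\mathbf Z_1,\dots,\mathbf Z_{j-1})\le H(K).$$

Choose $j$ whose term is at most $H(K)/t$, and put $O=(\mathbf Z_1,\dots,\mathbf Z_{j-1})$. Let $\pi_o$ be the law of $K$ given $O=o$. Write $\mathcal D_k=\mathcal D_{k,m_j}$, and define

$$e(k)=\Pr[\mathbf Y_j\notin\mathcal D_k\mid K=k],\qquad\Delta(k,o)=D\big(P_{\mathbf Z_j|K=k}\,\big\|\,P_{\mathbf Z_j|O=o}\big).$$

Completeness gives $\mathbb Ee(K)\le\delta$. Given $K$, the output $\mathbf Z_j$ is independent of $O$. Therefore

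$$\mathbb E\Delta(K,O)=I(K;\mathbf Z_j|O)\le H(K)/t.$$

*Step 2: a greedy attack.* Oscar queries $m_1,\dots,m_{j-1}$ and observes $o$. He then picks $\mathbf y'_1,\dots,\mathbf y'_q$ in turn. Each one maximizes the $\pi_o$-mass of keys that accept it with message $m_j$ and accept none of the earlier ones. He submits all pairs $(m_j,\mathbf y'_a)$.

Let $\mathcal G_o$ be the set of keys that accept none of these pairs. Security gives $\Pr[K\notin\mathcal G_O]\le\gamma/8$. The $q$ greedy gains sum to at most 1, and each is at least the gain that any further vector would bring. Hence

$$\pi_o\{k\in\mathcal G_o:\mathbf y\in\mathcal D_k\}\le1/q\quad\text{for every }\mathbf y.\tag{6}$$

*Step 3: good keys.* Call $(k,o)$ *good* if

$$k\in\mathcal G_o,\qquad e(k)\le8\delta/\gamma,\qquad\Delta(k,o)\le(1+\gamma)H(K)/t.$$

By Markov's inequality, $(K,O)$ is good with probability at least

$$1-\frac\gamma8-\frac\gamma8-\frac1{1+\gamma}\ge\frac\gamma4 .$$

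Fix $o$ for which the good keys have $\pi_o$-mass at least $\gamma/4$. Let $\pi'$ be $\pi_o$ conditioned on those keys. By (6), every $\mathbf y$ satisfies $\pi'\{k:\mathbf y\in\mathcal D_k\}\le4/(\gamma q)$.

*Step 4: the code.* Draw $k_1,\dots,k_{2N}$ independently from $\pi'$. Encode tag $s$ with $f(\cdot|k_s,m_j)$. Decode $\mathbf y$ to $s$ if $s$ is the only index with $\mathbf y\in\mathcal D_{k_s}$, and to $\perp$ if there is no such unique index.

Let $c_s$ be the probability, when $s$ is sent, that $\mathbf Y\in\mathcal D_{k_{s'}}$ for some $s'\ne s$. The keys are independent, so $\mathbb Ec_s\le8N/(\gamma q)$. Fix a draw for which the average of the $c_s$ obeys this bound, and keep $N$ tags with $c_s\le16N/(\gamma q)$.

Each kept tag has error probability at most $e(k_s)+c_s\le(8\delta+16N/q)/\gamma$. With $Q=P_{\mathbf Z_j|O=o}$, its leakage is $\Delta(k_s,o)\le(1+\gamma)H(K)/t$. ∎

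### D. Proof of Theorem 2

We use a standard polynomial hash; see [18]. Let $N=2^b$ and $\nu=\lceil\log|\mathcal M|\rceil$. Embed $\mathcal M$ in $\mathbb F^\nu$, where $\mathbb F$ is the field with $2^{b+\lceil\log\nu\rceil}$ elements. For a key $(k_1,k_2,k_3)\in\mathbb F\times\mathbb F\times\{0,1\}^b$, set

$$\psi_k(m)=\Big[k_2\sum_{i=1}^\nu m^{(i)}k_1^{\,i-1}\Big]_b\oplus k_3 .$$

Here $[\cdot]_b$ takes the first $b$ coordinates in a binary basis. The key has $3b+2\lceil\log\nu\rceil$ bits, which is within the stated bound.

The tag $\psi_K(m)$ is uniform and independent of $(K_1,K_2)$. For $m'\ne m$, the two polynomials agree at $K_1$ with probability at most $1/N$. When they do not agree, the difference of the tags is uniform. Thus

$$\Pr[\psi_K(m')=s'\mid\psi_K(m)=s]\le2/N\quad\text{for all }s,s'.\tag{7}$$

Let $\mathsf P$ be the law (1), and let $\mathsf Q$ be the same law with every $P_{s_j}$ replaced by $Q$. The chain rule gives $D(\mathsf P\|\mathsf Q)\le t\mu$.

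Under $\mathsf Q$, Oscar's observations are independent of $K$. Conditioning on them fixes all his queries and attacks. A Type II attack then succeeds with probability at most $1/N$. In a Type I attack, $\mathbf Y_i$ depends on $K$ only through $\psi_K(m_i)$, so (7) bounds the success probability by $2/N$. Hence the event $F$ that some attack is accepted has $\mathsf Q(F)\le2q/N$.

The triangle inequality and the standard bound on Hellinger distance give

$$\big(\sqrt{\mathsf P(F)}-\sqrt{\mathsf Q(F)}\big)^2\le\sum\big(\sqrt{\mathsf P}-\sqrt{\mathsf Q}\big)^2\le D(\mathsf P\|\mathsf Q).$$

It follows that $\mathsf P(F)\le2\mathsf Q(F)+2t\mu\le4q/N+2t\mu$. ∎

## VII. Authentication Protocols and Efficiency

We now let $n\to\infty$. Exponentially large counts are rounded up to integers.

### A. Key Rate per Message

**Theorem 3.** Let $0<\varphi<C_1$, $q=2^{n\varphi}$ and $t=t(n)\ge n$. Let the message sets satisfy $|\mathcal M|\ge t$ and $\log\log|\mathcal M|=o(nt)$. Over all sequences of $(t,q,\varepsilon_n)$-secure protocols with $\varepsilon_n\to0$ and vanishing completeness error,

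$$\inf\ \limsup_{n\to\infty}\frac{H(K)}{nt}=\kappa(\varphi).$$

*Proof.* Fix $\gamma\in(0,1]$.

For the lower bound, apply Theorem 1(b) with $N=2^{n\varphi'}$, where $0<\varphi'<\varphi$. The resulting codes have vanishing error. Lemma 2(ii) then gives $(1+\gamma)\limsup H(K)/(nt)\ge\kappa(\varphi')$.

For the upper bound, take $\varphi<\varphi'<C_1$. Lemmas 2(ii) and 1 give codes with $N=2^{n\varphi'-O(1)}$, vanishing error, and $\mu\le(1+\gamma)n(\kappa(\varphi')+\gamma)$. Apply Theorem 1(a) with $\varepsilon=2^{-\sqrt n}$. The success probability is negligible, and the additive terms in the key length are $o(nt)$.

In both bounds, let $\gamma\to0$ and $\varphi'\to\varphi$. ∎

For $\varphi<C_s$, the rate $\kappa(\varphi)$ is zero, and the right scale for the lifetime is exponential.

### B. Lifetime Below the Secrecy Capacity

For $\tau,\varphi>0$ and $\lambda\ge0$, call $(\tau,\varphi,\lambda)$ *feasible* if some sequence of protocols has the following properties:

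- $|\mathcal M|\ge2^{n\tau}$ and $H(K)\le2^{n\lambda+o(n)}$.
- The completeness error is exponentially small.
- It is $(2^{n\tau},2^{n\varphi},\varepsilon_n)$-secure with $\varepsilon_n\to0$.

**Theorem 4.** Let $0<\varphi<C_s$.

(a) If $\tau<\lambda+E(\varphi+)$, then $(\tau,\varphi,\lambda)$ is feasible.

(b) If $\tau>\lambda+E(\varphi-)$, then it is not feasible.

(c) If $\tau<E(\varphi+)$, then $(\tau,\varphi,0)$ is feasible with strict security, an explicit hash family and an $O(n)$-bit key.

In (a) and (c), $\varepsilon_n$ is exponentially small, and messages may be $2^{nR}$ bits long for any fixed $R>0$.

*Proof.* For (a), choose $\varphi'\in(\varphi,C_s)$ and $\tau'$ with $[\tau-\lambda]^+<\tau'<E(\varphi')$. Take codes with $N=2^{n\varphi'}$, exponentially small error and $\mu\le2^{-n\tau'}$. Theorem 1(a) with $\gamma=1$ and $\varepsilon=2^{-n}$ gives key length $O(2^{n\lambda}+n^2)$.

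For (c), take the same codes with $\lambda=0$. Delete at most half of the tags to make $N$ a power of two, and apply Theorem 2.

For (b), suppose that the triple is feasible, and let $0<\varphi'<\varphi$. Theorem 1(b) with $\gamma=1$ and $N=2^{n\varphi'}$ gives codes with exponentially small error and leakage at most $2^{-n(\tau-\lambda)+o(n)}$. Thus $E(\varphi')\ge\tau-\lambda$ for all such $\varphi'$, a contradiction. ∎

In particular, for subexponential keys the two notions of security have the same lifetime exponent wherever $E$ is continuous. The authentication rate $\frac1n\log|\mathcal M|$ of [1] can be $2^{nR}/n$ at no cost in that exponent.

### C. Classification of Channels

Regard $W_1$ and $W_2$ as matrices with rows indexed by $\mathcal X$. For a real matrix $\Phi$, let $\|\Phi\|$ be its largest absolute row sum.

**Theorem 5.** Every wiretap channel falls into exactly one of the following classes. The bounds on $t$ in (i) and (ii) apply to every sequence of $(t,q,\varepsilon)$-secure protocols with $q\to\infty$ and $\delta,\varepsilon\to0$, provided that $|\mathcal M|\ge t$ or the security is strict.

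(i) $C_s=0$. Then $t\le(1+o(1))H(K)/\log q$.

(ii) $C_s>0$ and $W_1=W_2\Phi$ for some real matrix $\Phi$. Then $t\le16\|\Phi\|^{2n}H(K)$ for large $n$. Moreover, $0<E(\varphi)\le2\log\|\Phi\|$ for $0<\varphi<C_s$.

(iii) No real matrix $\Phi$ satisfies $W_1=W_2\Phi$. Then, for some $\varphi>0$, an $O(n)$-bit key gives strict security against $2^{n\varphi}$ attacks after any number of messages of $2^{O(n)}$ bits. The completeness error and the success probability are exponentially small.

*Proof.* (i) Apply Theorem 1(b) with $N=\lfloor q/\log q\rfloor$ and any fixed $\gamma$. The code has vanishing error. For a uniform tag, Fano's inequality and Lemma 2(i) give

$$(1-o(1))\log q\le I(S;\mathbf Y)\le nC_s+(1+\gamma)H(K)/t.$$

Now put $C_s=0$ and let $\gamma\to0$.

(ii) Take two tags of a code with error at most $1/4$ and leakage $\mu$. Their output laws at Bob are at $\ell_1$-distance at least 1. By Pinsker's inequality, their output laws at Oscar are at distance at most $2\sqrt{2\mu}$. The first difference is the image of the second under $\Phi^{\otimes n}$. Hence $1\le2\sqrt{2\mu}\,\|\Phi\|^n$, that is,

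$$\mu\ge\|\Phi\|^{-2n}/8.$$

This bounds $E$ from above, and Lemma 3 shows that $E$ is positive. Theorem 1(b) with $\gamma=1$ and $N=2$ gives the bound on $t$.

(iii) The column space of $W_1$ is not contained in that of $W_2$. So some row vector $\theta$ has $\theta W_2=0$ and $\theta W_1\ne0$. The first equation forces the entries of $\theta$ to sum to zero. Thus $\theta$ is a multiple of $F_0-F_1$ for two distributions $F_0,F_1$ on $\mathcal X$.

Let a bit $U$ select the input law $F_U$. The channel from $U$ to $Y$ has positive capacity, while the law of $Z$ does not depend on $U$. An ordinary code for the first channel has positive rate, exponentially small error and $\mu=0$. The bound of Theorem 2 is then independent of $t$. The construction also shows that $C_s>0$, so the classes are disjoint. ∎

The condition $C_s>0$ is sufficient for the polynomial security of [1]. By part (i), it is also necessary whenever the key has polynomial length.

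## VIII. Authentication over BSWC

Let $W_1$ and $W_2$ be binary symmetric channels with crossover probabilities $0\le p<r<1/2$. The uniform input attains both $C_1=1-h(p)$ and $C_s=h(r)-h(p)$. The key rate in Theorem 3 is therefore $[\varphi-h(r)+h(p)]^+$.

To describe the exponential regime, put $v_0=r^2/(r^2+(1-r)^2)$. For $\max\{p,v_0\}\le v<r$, define

$$\tau_v=d(v\|r),\qquad\varphi_v=d(v\|r)+h(v)-h(p).$$

Note that $0<\varphi_v<C_s$.

**Theorem 6.** Let $v$ be in this range, and let $t=2^{n\tau}$ and $q=2^{n\varphi}$.

(a) If $\tau<\tau_v$ and $\varphi<\varphi_v$, an $O(n)$-bit key gives strict security for messages of $2^{O(n)}$ bits, with exponentially small completeness error and success probability.

(b) If $\tau>\tau_v$ and $\varphi>\varphi_v$, then against any protocol with vanishing completeness error, Oscar gets some attack accepted with probability tending to 1. This holds for keys of any length.

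We use the following standard form of rejection sampling.

**Lemma 6.** Let $\xi_1,\dots,\xi_J$ be i.i.d. with law $Q$, and suppose that $P\{\log(P/Q)>a\}\le\eta$. There is a randomized choice of an index $I$ such that the law of $\xi_I$ is within total variation distance $\eta+\exp(-(1-\eta)J2^{-a})$ of $P$.

*Proof.* Mark each sample with probability $2^{-a}P/Q$ if this number is at most 1, and do not mark it otherwise. Choose the first marked sample, or the first sample if none is marked. Each sample is marked with probability at least $(1-\eta)2^{-a}$. A marked sample has law $P$ conditioned on $\{P/Q\le2^a\}$. ∎

*Proof of Theorem 6.* (a) Choose $\rho\in(0,1]$ such that $v=r^{1+\rho}/G$, where $G=r^{1+\rho}+(1-r)^{1+\rho}$. Lemma 3 with uniform $U=X$ gives

$$E(\varphi_v)\ge-\rho\,\big(h(v)+d(v\|r)\big)-\log G=d(v\|r).$$

The claim follows from Theorem 4(c).

(b) Choose $\gamma>0$ with $2\gamma<\min\{\tau-\tau_v,\varphi-\varphi_v\}$. Oscar queries one message $m$ a total of $J_1=2^{n(\tau_v+\gamma)}$ times. He receives $\mathbf Z_j=\mathbf X_j\oplus\mathbf E_j$, where $\mathbf E_j$ has i.i.d. Bernoulli($r$) entries.

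Put $\beta=(v-p)/(1-2p)$. Oscar draws $J_2=2^{n(h(v)-h(p)+\gamma)}$ vectors $\mathbf U_i$ with i.i.d. Bernoulli($\beta$) entries. He submits all pairs $(m,\mathbf Z_j\oplus\mathbf U_i)$. For large $n$, there are at most $q$ of them.

For the analysis, let $\mathbf E'$ and $\mathbf U$ be independent vectors with i.i.d. Bernoulli($p$) and Bernoulli($\beta$) entries, and put $\mathbf E=\mathbf E'\oplus\mathbf U$. Then $\mathbf E$ has i.i.d. Bernoulli($v$) entries, and $I(\mathbf E;\mathbf U)=n(h(v)-h(p))$. We apply Lemma 6 twice.

1. With $a=n(\tau_v+\gamma/2)$, select $j^*$ so that the law of $\mathbf E_{j^*}$ approximates that of $\mathbf E$.
2. With $a=n(h(v)-h(p)+\gamma/2)$, select $i^*$ so that the law of $\mathbf U_{i^*}$ approximates that of $\mathbf U$ given $\mathbf E=\mathbf E_{j^*}$.

By the law of large numbers, $\eta\to0$ in the first step, and $\eta\to0$ in probability in the second. Thus $\mathbf E_{j^*}\oplus\mathbf U_{i^*}$ is within total variation distance $o(1)$ of $\mathbf E'$.

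The selections and the vectors on which they depend are independent of $K$ and of all the $\mathbf X_j$. So the pair $(K,\mathbf Z_{j^*}\oplus\mathbf U_{i^*})$ is within distance $o(1)$ of the pair $(K,\mathbf Y)$ in an undisturbed transmission of $m$. This submission is accepted with probability at least $1-\delta-o(1)$. ∎

Taking $v=p$ gives a sharp threshold for equal numbers of messages and attacks, which is the setting of [1].

**Corollary 1.** Suppose that $p\ge v_0$. Strict security against $2^{n\tau}$ messages and $2^{n\tau}$ attacks, with vanishing completeness error and success probability, is possible with an $O(n)$-bit key if $\tau<d(p\|r)$. It is impossible with any key if $\tau>d(p\|r)$.

For $(p,r)=(0.1,0.2)$, one of the channels simulated in [1], we have $v_0=1/17$. The threshold exponent is $d(0.1\|0.2)\approx0.0529$.

## IX. Conclusion

Secure channel coding is necessary as well as sufficient for reusing a fixed authentication key. Apart from an additive overhead, the key consumed per message is the least leakage of a code with about as many tags as there are forgery attempts. This gives the optimal key rate for every finite wiretap channel and ties the lifetime exponent to the optimal secrecy exponent, which we do not evaluate in general.

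Three questions remain. The first is to make the long-key hash family of Theorem 1(a) explicit. The second is to allow Oscar to see verdicts on replayed messages. The third is to determine the limits of strict security with exponentially long keys beyond the range of Theorem 6.
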